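\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{The price of a bona fide kernel density estimator\\ on complicated domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel density estimator is bona fide if it replaces each observation by a probability density on the domain. Histograms, mass-preserving edge corrections and heat kernels have this property, whereas local polynomial estimators do not. This paper determines its cost on an arbitrary support. For every reference measure on $[0,1]^d$, the best $L^1$ rate of a bona fide kernel estimator over twice differentiable densities is the minimax rate, among all estimators, over \emph{convex} densities. Above the parametric level, the two risks agree up to a logarithm at every sample size, and up to constants when either has a polynomial rate. A kernel attaining the bound is obtained from a convex program without tuning parameters. We then compute the rate. On a domain of volume $V$, whatever its shape, the best bona fide kernel has risk of order $(\sqrt V/n)^{2/(d+4)}$, against $(V/n)^{2/(d+4)}$ for local linear fitting. On supports of any dimension $\alpha<d$, the worst-case loss is polynomial in $n$, and we find its exponent. For networks of bounded length, the rate is $n^{-1/(3-2^{-d})}$ instead of $n^{-2/5}$.
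\end{abstract}

\section{Introduction}

A smoother on a domain with holes, narrow channels or a ragged boundary is usually asked to do two things. Its bias should not suffer from the geometry, and its output should be a probability density. Many procedures secure the second property by spreading each observation into a unit of mass on the domain. Examples are the Bernstein estimator of \citet{V75}, the reflection method of \citet{S85}, and the mass-preserving edge correction discussed by \citet{J93}. So are diffusion and lattice smoothers with fixed coefficients \citep{BGK10,BM11,B22}, their versions on linear networks \citep{MBN17}, and averages of random histograms \citep{BL25}. We call such kernels bona fide. They are exactly the kernels that can be simulated by perturbing one observation at a time, as in the smoothed bootstrap.

The local polynomial estimator of \citet{BKO25} secures the first property instead. It is defined on very general domains, and its pointwise analysis has recently been sharpened by \citet{BK26}, but its weights take both signs. The former paper points out that boundary corrections often fail to be bona fide, and that the diffusion estimator, which is bona fide, has difficulty with complicated geometries. This raises a basic question. Is there a real conflict between the two requirements, and if so, which feature of the domain measures it?

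Earlier answers concern particular kernels or simple supports. \citet{BK11} and \citet{BGKO23} study the minimaxity of beta and Dirichlet kernels, which are nonnegative and have approximately unit mass. Boundary effects for averaged histograms in regression are analysed by \citet{MGS20}. In approximation theory, the saturation of positive operators at second order goes back to \citet{K60}, with $L^p$ versions due to \citet{BD78}. \citet{BJ10} construct positive, mass-preserving polynomial operators for general weights on a simplex. None of these works identifies the best risk available to bona fide kernels on a given complicated support.

The present paper does so by proving that this restricted problem is equivalent to an unrestricted one:
\begin{quote}
On every support, estimating smooth densities with a bona fide kernel is as hard as estimating convex densities by any method.
\end{quote}
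No regularity of the support is assumed, and the constants depend only on the ambient dimension. On a cube, convexity is worth two derivatives \citep{D74,B76}, so the constraint leaves the rate unchanged. On a thin support, a convex function can concentrate its curvature where the data lie, and convexity can be worth much less. We quantify this effect, with the following consequences.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Support & Local linear estimator & Best bona fide kernel\\
\hline
Any domain of volume $V$ in $\R^d$ & $(V/n)^{2/(d+4)}$ & $(\sqrt V/n)^{2/(d+4)}$\\
Planar networks, worst case & $n^{-2/5}$ & $n^{-4/11}$\\
Networks in $\R^3$, worst case & $n^{-2/5}$ & $n^{-8/23}$\\
Dimension $2$ in $\R^3$, worst case & $n^{-1/3}$ & $n^{-4/13}$\\
Cantor measure of dimension $\alpha$ in $\R$ & $n^{-2/(4+\alpha)}$ & $n^{-(1+\alpha)/(2+3\alpha)}$\\
\hline
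\end{tabular}
\end{center}

The last column also gives the minimax rates for convex densities. These appear to be new on thin supports; see \citet{GW17} for entropy bounds on convex domains.

Several classical ideas enter the proofs. The passage from affine to convex functions is the one underlying Korovkin's theorem and the convex order \citep{S65}. The dual of our kernel problem is a functional relative of the floating body \citep{BL88}. Approximation by maxima of affine functions is standard in convex regression \citep{BGS15}, and our way of selecting these functions is a multiscale version of the construction of \citet{D74}. The square root of the Hessian determinant, which explains the factor $\sqrt V$, is familiar from polytopal approximation \citep{G93}. The main new step turns the optimality conditions of a penalized polyhedral approximation into a minimax lower bound.

The paper is organized as follows. Section~\ref{sec:framework} introduces the classes and the risks, and Section~\ref{sec:procedure} defines the estimator. Section~\ref{sec:results} states the equivalence and its consequences for domains of positive volume and for thin domains. Technical lemmas are collected in Section~\ref{sec:lemmas}, and the main results are proved in Section~\ref{sec:proofs}.

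\section{Framework}\label{sec:framework}

Let $\mu$ be a known Borel probability measure on $[0,1]^d$, and let $\D$ be its support. The main examples are normalized volume on a domain and normalized length on a network. We observe independent variables $X_1,\dots,X_n$ with density $f$ with respect to $\mu$. The risk of an estimator $\tilde f$ is
\[
R_n(\tilde f,f)=\EE_f\|\tilde f-f\|_1,
\]
where $\|\cdot\|_p$ is the norm of $L^p(\mu)$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\D_r$ for the closed $r$-neighborhood of $\D$. Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $d$.

\subsection{Functional classes}

Set $\lambda=1/(4\sqrt d)$. To a $1$-Lipschitz function $g:\R^d\to\R$ we associate the density
\[
f_g=1+\lambda\Big(g-\int g\rd\mu\Big),
\]
whose values on $\D$ lie in $[3/4,5/4]$.

\begin{definition}
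The smooth class $\Sigma$ consists of the densities $f_g$ for which $g$ and $\nabla g$ are both $1$-Lipschitz. The convex class $\C$ consists of the densities $f_g$ for which $g$ is convex and $1$-Lipschitz. The set $\A\subseteq\Sigma\cap\C$ consists of the $d+1$ affine densities given by $g=0$ and by $g(x)=x_i$, $1\le i\le d$.
\end{definition}

As in \citet{BKO25}, smoothness is measured in the ambient coordinates.

\subsection{Bona fide kernels}

\begin{definition}
A Borel function $K:\D\times\D\to[0,\infty)$ is a \emph{bona fide kernel} if $\int K(x,y)\,\mu(\mathrm dx)=1$ for every $y\in\D$. The associated estimator is
\[
\hat f_K(x)=\frac1n\sum_{i=1}^nK(x,X_i).
\]
\end{definition}

The kernel is deterministic, but it may depend on $\mu$ and $n$ in any way. It need not be symmetric, smooth or local. We write $Kf(x)=\int K(x,y)f(y)\,\mu(\mathrm dy)$ for the mean of $\hat f_K(x)$. The two quantities to be compared are
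\[
\beta_n(\mu)=\inf_{K\text{ bona fide}}\ \sup_{f\in\Sigma}R_n(\hat f_K,f)
\qquad\text{and}\qquad
\rho_n(\mu)=\inf_{\tilde f}\ \sup_{f\in\C}R_n(\tilde f,f),
\]
where the second infimum runs over all estimators. The argument $\mu$ is often omitted.

\section{Statistical procedure}\label{sec:procedure}

The bias of a bona fide kernel turns out to be controlled by its mean displacement alone. We therefore minimize the mean displacement plus a bound on the standard deviation.

Let $S\subseteq\D$ be a finite $(1/n)$-net of $\D$, let $\pi:\D\to S$ be a Borel nearest-point map, and let $\mu_n$ be the image of $\mu$ under $\pi$. Every point of $S$ has positive $\mu_n$-mass. For a matrix $H:S\times S\to[0,\infty)$, define
\begin{equation}\label{eq:J}
J_n(H)=\int\left\{\Big|\int H(x,y)(y-x)\,\mu_n(\mathrm dy)\Big|
+\frac{\|H(x,\cdot)\|_{L^2(\mu_n)}}{\sqrt n}\right\}\mu_n(\mathrm dx).
\end{equation}
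Let $H_n$ minimize $J_n$ under the constraint that every row and every column has $\mu_n$-integral one, and let $J_n^\star=J_n(H_n)$. This is a finite-dimensional convex program, and $J_n^\star\ge n^{-1/2}$. Our estimator is
\begin{equation}\label{eq:estimator}
\hat f_n=\hat f_{K_n},\qquad K_n(x,y)=H_n\{\pi(x),\pi(y)\}.
\end{equation}
The kernel $K_n$ is bona fide and depends only on $\mu$, $n$ and the chosen net.

For comparison, let $r\le1$ be a power of two, and let $N(r)$ be the number of half-open dyadic cubes of side $r$ that meet $\D$. Let $(\varphi_k)$ be an orthonormal basis, in $L^2(\mu)$, of the functions that are affine on each cube. The local linear estimator is
\[
\hat f^{\,\mathrm{LP}}_r(x)=\frac1n\sum_{i=1}^n\sum_k\varphi_k(x)\varphi_k(X_i).
\]
This is the construction of \citet{BKO25} in degree one, with dyadic windows. It has unit mass but can be negative.

\section{Main results}\label{sec:results}

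Section~\ref{sec:general} contains the results that hold for every $\mu$. They are applied to domains of positive volume in Section~\ref{sec:volume} and to thin domains in Section~\ref{sec:thin}.

\subsection{General results}\label{sec:general}

We first record the standard bound for the signed estimator.

\begin{proposition}[Local linear estimator]\label{prop:LP}
For all $\mu$, $n$ and $r$,
\[
\sup_{f\in\Sigma}R_n(\hat f^{\,\mathrm{LP}}_r,f)\le C\big\{r^2+\sqrt{N(r)/n}\big\}.
\]
\end{proposition}

A bona fide kernel behaves differently. If it is accurate for $d+1$ affine densities, then it is automatically accurate for all convex ones.

\begin{proposition}[Affine densities decide]\label{prop:affine}
For all $\mu$ and $n$, every bona fide kernel $K$ satisfies
\[
\sup_{f\in\Sigma\cup\C}R_n(\hat f_K,f)\le C\max_{f\in\A}R_n(\hat f_K,f).
\]
\end{proposition}

Thus a bona fide kernel cannot beat the minimax risk over $\C$. Our main theorem says that this is the only obstruction.

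\begin{theorem}[Equivalence with convex estimation]\label{thm:main}
Let $\mu$ be any probability measure on $[0,1]^d$. For every $n\ge1$,
\begin{equation}\label{eq:main}
c\,\rho_n\ \le\ \beta_n\ \le\ \sup_{f\in\Sigma\cup\C}R_n(\hat f_n,f)\ \le\ C\Big(n^{-1/2}+\sum_{k=1}^\infty\rho_{2^kn}\Big).
\end{equation}
Moreover, the following assertions hold:
\begin{enumerate}
\item The right-hand side of \eqref{eq:main} is at most $C\{n^{-1/2}+\rho_n\log(2n)\}$.
\item Let $0<a<1/2$. Then $\beta_n=O(n^{-a})$ if and only if $\rho_n=O(n^{-a})$, and $\beta_n\asymp n^{-a}$ if and only if $\rho_n\asymp n^{-a}$. Here the implied constants may depend on $\mu$ and $a$.
\end{enumerate}
\end{theorem}

\begin{remark}
Three comments help to interpret the theorem.
\begin{enumerate}
\item By Proposition~\ref{prop:affine}, the order of $\beta_n$ is unchanged if $\Sigma$ is replaced by any class between $\A$ and $\Sigma\cup\C$. All lower bounds on $\beta_n$ below are therefore caused by affine densities, and additional smoothness cannot improve them.
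\item Read from right to left, the theorem says that a linear estimator attains the minimax $L^1$ rate for convex densities under every reference measure, in the sense of items 1 and 2.
\item The lower bound uses linearity. Taking the positive part of $\hat f^{\,\mathrm{LP}}_r$ and renormalizing at most doubles its risk. When $\beta_n$ is of larger order than the bound in Proposition~\ref{prop:LP}, a nonlinear step of this kind is necessary to obtain a rate-optimal estimate that is a density.
\end{enumerate}
\end{remark}

\subsection{Domains with positive volume}\label{sec:volume}

On a fixed domain, the risk depends asymptotically on the volume alone, up to dimensional constants. Cusps, holes and fractal boundaries are all allowed.

\begin{theorem}[Square-root law]\label{thm:volume}
Let $\mu$ be the uniform distribution on a compact set $\D\subseteq[0,1]^d$ of volume $V>0$. There is an integer $n_0(\D)$ such that, for $n\ge n_0(\D)$,
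\[
\beta_n\asymp\rho_n\asymp\big(\sqrt V/n\big)^{2/(d+4)},
\]
with constants depending only on $d$.
\end{theorem}

Since $r^dN(r)\to V$ as $r\to0$, Proposition~\ref{prop:LP} gives a risk of at most $C(V/n)^{2/(d+4)}$ for large $n$. To match it, the best bona fide kernel needs a sample that is larger by a factor of order $V^{-1/2}$.

\subsection{Thin domains}\label{sec:thin}

For $0<\alpha\le d$ and $\Lambda\ge1$, let $\mathcal M_n(\alpha,\Lambda)$ be the set of probability measures on $[0,1]^d$ whose support satisfies
\[
N(r)\le\Lambda r^{-\alpha}\qquad\text{for all dyadic }r\in[n^{-1/2},1].
\]
This class contains measures on $\alpha$-dimensional sets. It also contains uniform distributions on domains that are thin at the resolution of the sample. On all of them, Proposition~\ref{prop:LP} gives the rate $n^{-1/(2+\alpha/2)}$. For bona fide kernels, $\alpha/2$ must be replaced by
\begin{equation}\label{eq:kappa}
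\kappa(\alpha,d)=\max_{u\in[0,1/2]^d}\ \min_{t\in[0,1]}\Phi(u,t),
\qquad
\Phi(u,t)=\alpha(1-t)+\sum_{i=1}^d\min\{u_i,(t-u_i)_+\}.
\end{equation}

\begin{theorem}[Exact exponent]\label{thm:thin}
Write $\kappa=\kappa(\alpha,d)$. In the following assertions, $n$ is large and the constants may depend on $d$, $\alpha$ and $\Lambda$.
\begin{enumerate}
\item We have
\[
c\,n^{-1/(2+\kappa)}\le\sup_{\mu\in\mathcal M_n(\alpha,\Lambda)}\beta_n(\mu)\le C\Big(\frac{\log n}{n}\Big)^{1/(2+\kappa)},
\]
and the same bounds hold for $\rho_n$. The lower bound is attained by the uniform distribution on a finite union of cubes.
\item The logarithm can be removed in each of the two cases
\begin{equation}\label{eq:closed}
\kappa=\alpha\Big\{1-\Big(\frac{\alpha}{1+\alpha}\Big)^d\Big\}\quad\text{if }\alpha\le1,
\qquad\quad
\kappa=\frac{\alpha+d}4\quad\text{if }\alpha\ge\lceil d/2\rceil.
\end{equation}
\item We always have $\kappa\ge d\alpha/(d+\alpha)$. In particular, $\kappa>\alpha/2$ whenever $\alpha<d$.
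\end{enumerate}
\end{theorem}

The formulas \eqref{eq:closed} cover every $\alpha$ when $d\le2$, and every integer $\alpha$ when $d\le4$. Taking $t=0$ in \eqref{eq:kappa} shows that $\kappa\le\alpha$. Hence $\kappa\to\alpha$ as $d\to\infty$, and the rate approaches the histogram rate $n^{-1/(2+\alpha)}$.

By a \emph{network} we mean a connected finite union of segments in $[0,1]^d$, equipped with normalized length.

\begin{corollary}[Networks and Cantor sets]\label{cor:examples}
The following assertions hold as $n\to\infty$.
\begin{enumerate}
\item There is $L_0(d)$ such that, for each fixed $L\ge L_0(d)$, the supremum of $\beta_n$ over networks of length at most $L$ is of exact order $n^{-1/(3-2^{-d})}$.
\item Let $d=1$ and $0<\alpha\le1$. Suppose that $r^{-\alpha}\mu([x-r,x+r])$ is bounded away from $0$ and $\infty$ for $x\in\D$ and $0<r\le1$. Then $\beta_n(\mu)$ is of exact order $n^{-(1+\alpha)/(2+3\alpha)}$.
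\end{enumerate}
Both assertions also hold for $\rho_n$.
\end{corollary}

\begin{remark}
The least favorable network is a comb whose teeth are themselves combs, with $d$ generations in all. Like the least favorable domains in Theorem~\ref{thm:thin}, it depends on $n$. Item 2 shows that a polynomial loss also occurs on a fixed support. We leave open whether the series in \eqref{eq:main} can always be replaced by $\rho_n$, and whether the logarithm in Theorem~\ref{thm:thin} is needed for $1<\alpha<\lceil d/2\rceil$.
\end{remark}

\section{Preliminary technical lemmas}\label{sec:lemmas}

Throughout, $\Psi$ denotes the set of convex $1$-Lipschitz functions on $\R^d$, and a \emph{plane} is an affine member of $\Psi$. The Legendre transform $\psi^*$ of $\psi\in\Psi$ is infinite outside the unit ball. For $\eps>0$, let
\[
\partial_\eps\psi(x)=\{z\in\R^d: z\cdot x-\psi^*(z)\ge\psi(x)-\eps\}.
\]
This is the set of slopes of the planes that lie below $\psi$ and come within $\eps$ of it at $x$.

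For $\phi:S\to\R$, let $\mathcal L_\phi$ be the set of planes $\ell$ with $\int(\ell-\phi)_+^2\rd\mu_n\le1/n$, and put
\[
\phi^\uparrow=\sup_{\ell\in\mathcal L_\phi}\ell.
\]
This function is finite, so it belongs to $\Psi$.

\begin{lemma}[Duality]\label{lem:dual}
We have $J_n^\star=\sup_\phi\int(\phi^\uparrow-\phi)\rd\mu_n$. Moreover, every plane that lies below $\phi^\uparrow$ on $\R^d$ belongs to $\mathcal L_\phi$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the simplex of densities with respect to $\mu_n$. For a matrix $H$ with rows in $\mathcal P$, the quantity
\[
\sup_\phi\Big\{J_n(H)+\int(H\phi-\phi)\rd\mu_n\Big\}
\]
equals $J_n(H)$ if the column constraints hold, and $+\infty$ otherwise. The expression in braces is linear in $\phi$. It is convex and continuous in $H$, which ranges over a compact convex set. By the minimax theorem, we may minimize over $H$ first, and this can be done one row at a time.

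Write both norms in \eqref{eq:J} in dual form, with $|z|\le1$ and $\|v\|_{L^2(\mu_n)}\le n^{-1/2}$. A second use of the minimax theorem shows that the minimum for row $x$ is
\[
\min_{k\in\mathcal P}\max_{z,v}\int k(y)\{\phi(y)+v(y)-z\cdot(y-x)\}\,\mu_n(\mathrm dy)
=\max_{z,v}\min_{y\in S}\{\phi(y)+v(y)-z\cdot(y-x)\}.
\]
The right-hand side is the largest value of $\ell(x)$ over planes satisfying $\ell\le\phi+v$ on $S$ for some admissible $v$. These planes are the members of $\mathcal L_\phi$, so the value is $\phi^\uparrow(x)$. This proves the identity.

The set $\mathcal L_\phi$ is nonempty, closed, convex and stable under subtraction of positive constants. It therefore equals $\{x\mapsto z\cdot x-s: s\ge G(z)\}$ for a closed proper convex function $G$, and $\phi^\uparrow=G^*$. The second claim is the identity $G^{**}=G$.
\end{proof}

For $\psi\in\Psi$, define the penalized approximation error
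\begin{equation}\label{eq:Q}
Q_n(\psi)=\inf\Big[\int\Big\{\psi-\max_j(\ell_j-t_j)\Big\}\rd\mu+\sum_j\frac1{nt_j}\Big].
\end{equation}
The infimum runs over nonempty finite lists of planes $\ell_j\le\psi$ and numbers $t_j>0$.

\begin{lemma}[Two bounds on $J_n^\star$]\label{lem:upper}
The following assertions hold:
\begin{enumerate}
\item $J_n^\star\le\sup_{\psi\in\Psi}Q_n(\psi)+2/n$.
\item Suppose that for each $\psi\in\Psi$ there is a probability measure $\nu$ on $\{\psi^*<\infty\}$ such that $\nu\{\partial_\eps\psi(x)\}\ge1/N$ for all $x\in\D$. Then $J_n^\star\le\eps+\sqrt{N/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\phi$ and let $\psi=\phi^\uparrow$. Since $(s-t)_+\le s_+^2/(4t)$, any list as in \eqref{eq:Q} satisfies, on $S$,
\[
\psi-\phi\le\psi-\max_j(\ell_j-t_j)+\sum_j\frac{(\ell_j-\phi)_+^2}{4t_j}.
\]
Integrate with respect to $\mu_n$ and use Lemma~\ref{lem:dual}. The function $\psi-\max_j(\ell_j-t_j)$ is $2$-Lipschitz, so replacing $\mu_n$ by $\mu$ changes its integral by at most $2/n$. This gives item 1.

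For item 2, the planes $\ell_z(x)=z\cdot x-\psi^*(z)$ belong to $\mathcal L_\phi$. By Fubini's theorem,
\[
\frac1n\ge\iint(\ell_z-\phi)_+^2\rd\mu_n\,\nu(\mathrm dz)\ge\frac1N\int(\psi-\phi-\eps)_+^2\rd\mu_n.
\]
The Cauchy--Schwarz inequality yields $\int(\psi-\phi)\rd\mu_n\le\eps+\sqrt{N/n}$.
\end{proof}

The next lemma supplies one candidate for $\nu$ at each spatial scale.

\begin{lemma}[Random slopes]\label{lem:slopes}
Let $\psi\in\Psi$. There are probability measures $(\nu_r)_{r>0}$ on $\{\psi^*<\infty\}$ with the following property. For every $x\in\D$ and $\eps>0$, there are $w_1,\dots,w_d\in[0,1]$ such that, for all $r>0$,
\begin{equation}\label{eq:slopes}
\nu_r\{\partial_{2\eps}\psi(x)\}\ge\frac{c}{|\D_{2r}|}\prod_{i=1}^d\max\big\{rw_i,\ \min(r,\eps/w_i)\big\},
\end{equation}
where $\eps/0=\infty$.
\end{lemma}

\begin{proof}
Let $Z_r(y)$ be the unique minimizer of $z\mapsto\psi^*(z)-y\cdot z+r|z|^2/2$. It is continuous in $y$. Let $\nu_r$ be the law of $Z_r(Y)$, where $Y$ is uniform on $\D_{2r}$.

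Fix $x$ and $\eps$. The convex function $G(z)=\psi(x)+\psi^*(z)-x\cdot z$ is nonnegative and vanishes at any subgradient $z_0$ of $\psi$ at $x$. The set $P=\{G\le\eps\}=\partial_\eps\psi(x)$ is a compact convex subset of the unit ball. Consider a point
\begin{equation}\label{eq:y}
y=x+rp+v,\qquad\text{where }p\in P,\quad |v|\le r,\quad \sup_{q\in P-P}v\cdot q\le\eps/2.
\end{equation}
We claim that $z=Z_r(y)$ belongs to $\partial_{2\eps}\psi(x)$. By optimality, $v+r(p-z)$ is a subgradient of $G$ at $z$. Hence
\[
G(z)\le G(p)+\{v+r(p-z)\}\cdot(z-p)\le\eps+v\cdot(z-p).
\]
Suppose that $G(z)=s\eps$ with $s>1$. By convexity, both $z_0+(z-z_0)/s$ and $z_0+(p-z_0)/s$ lie in $P$. Thus $v\cdot(z-p)\le s\eps/2$, and the last display gives $s\le2$. The claim follows.

Apply John's ellipsoid theorem in the affine hull of $P$. It provides orthonormal coordinates and a box $W=\prod_i[-w_i,w_i]$ such that $P$ contains a translate of $W$ and $P-P\subseteq CW$. The conditions on $v$ in \eqref{eq:y} hold whenever $|v_i|\le c\min(r,\eps/w_i)$ for all $i$. The points \eqref{eq:y} therefore include a box with half-sides $rw_i+c\min(r,\eps/w_i)$. This box lies in $\D_{2r}$, which proves \eqref{eq:slopes}.
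\end{proof}

All our lower bounds come from the following variant of Assouad's argument; see \citet[Chapter~2]{T09} for the classical form. The perturbations may have very different sizes, and their supports may overlap.

\begin{lemma}[Lowering the faces of a polyhedral function]\label{lem:faces}
Let $p_1,\dots,p_N$ be planes and $t_1,\dots,t_N>0$. For $\omega\in\R^N$, put $g_\omega=\max_j(p_j-\omega_jt_j)$. Let $e_j$ be the canonical basis vectors and $\mathbf 1=\sum_je_j$. Set $s_j=1/(nt_j)$ and $s=\sum_js_j$. Suppose that, for some $\tau>0$,
\begin{equation}\label{eq:faces}
\int(g_0-g_{e_j})\rd\mu\ge\tau s_j\quad\text{for all }j,
\qquad\text{and}\qquad
\int(g_0-g_{\mathbf 1})\rd\mu\le2s.
\end{equation}
Then $\rho_n+n^{-1/2}\ge\lambda\tau s/4$.

In particular, suppose that each of $N$ planes exceeds all the others by at least $\sqrt{N/n}$ on a set of $\mu$-measure at least $\tau/N$. Then
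\begin{equation}\label{eq:equal}
\rho_n+n^{-1/2}\ge\frac{\lambda\tau}{4}\sqrt{N/n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be uniform on $\{0,1\}^N$. Denote by $\omega^{j,0}$ and $\omega^{j,1}$ the vectors obtained by setting its $j$th coordinate to $0$ and to $1$. The function $\Delta_j=g_{\omega^{j,0}}-g_{\omega^{j,1}}$ does not depend on $\omega_j$, and
\[
0\le\Delta_j\le\min(t_j,\ g_0-g_{\mathbf 1}).
\]
Let $A_j=\{g_0>g_{e_j}\}$ be the set where $p_j$ is the unique largest plane. These sets are disjoint. On $A_j$ we have $g_{\omega^{j,0}}=g_0$ and $g_{\omega^{j,1}}\le g_{e_j}$. Consequently,
\begin{equation}\label{eq:sep}
\int_{A_j}\Delta_j\rd\mu\ge\tau s_j.
\end{equation}

If $\omega_j=0$ and $\Delta_j(x)>0$, then $j$ is the unique maximizing index in $g_\omega(x)$. For given $\omega$ and $x$, this happens for at most one $j$. Thus $\sum_j(1-\omega_j)\Delta_j\le g_0-g_{\mathbf 1}$. Averaging over $\omega$ and using $\Delta_j\le t_j$, we obtain
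\[
\sum_js_j\,\EE_\omega\big(n\|\Delta_j\|_2^2\big)\le\sum_j\EE_\omega\|\Delta_j\|_1\le2\int(g_0-g_{\mathbf 1})\rd\mu\le4s.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:info}
\sum_js_j\,\EE_\omega\big(\sqrt n\,\|\Delta_j\|_2\big)\le2s.
\end{equation}

Let $P_\omega$ be the joint law of an $n$-sample from $f_{g_\omega}\in\C$ and an independent normal variable $Z$ with mean $\lambda\int g_\omega\rd\mu$ and variance $1/n$. The variable $Z$ restores the constant lost by centering. From any estimator $\tilde f$, form $\tilde g=(\tilde f-1+Z)/\lambda$. Then
\[
\lambda\,\EE_{P_\omega}\|\tilde g-g_\omega\|_1\le\sup_{f\in\C}R_n(\tilde f,f)+n^{-1/2}.
\]
The densities are at least $3/4$. Bounding the contribution of each observation by the chi-square divergence, we find that the Kullback--Leibler divergence between $P_{\omega^{j,0}}$ and $P_{\omega^{j,1}}$ is at most
\[
\frac43n\lambda^2\operatorname{Var}_\mu(\Delta_j)+\frac12n\lambda^2\Big(\int\Delta_j\rd\mu\Big)^2\le2n\lambda^2\|\Delta_j\|_2^2.
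\]
By Pinsker's inequality, their total variation distance $\mathrm{TV}_j$ is at most $\lambda\sqrt n\,\|\Delta_j\|_2$. Apply the two-point inequality to the loss on each $A_j$, and use \eqref{eq:sep} and \eqref{eq:info}:
\[
\EE_\omega\EE_{P_\omega}\|\tilde g-g_\omega\|_1
\ge\sum_j\frac{\tau s_j}2\,\EE_\omega(1-\mathrm{TV}_j)
\ge\frac{\tau s}2(1-2\lambda)\ge\frac{\tau s}4.
\]
This proves the first assertion. For \eqref{eq:equal}, take $t_j=\sqrt{N/n}$ for all $j$. Then $s_j=t_j/N$ and $s=t_j$, so \eqref{eq:faces} holds.
\end{proof}

\begin{lemma}[The exponent]\label{lem:kappa}
The formulas \eqref{eq:closed} hold, and $\kappa\ge d\alpha/(d+\alpha)$. In both cases of \eqref{eq:closed}, there is a set $T\subseteq[0,1]$ with at most $d+1$ elements such that $\min_{t\in T}\Phi(u,t)\le\kappa$ for all $u\in[0,1/2]^d$. For $\alpha=1$, the vector $u_i=2^{i-d-1}$ attains the maximum in \eqref{eq:kappa}.
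\end{lemma}

\begin{proof}
Suppose first that $\alpha\le1$. Put $t_k=\{\alpha/(1+\alpha)\}^{d+1-k}$ for $1\le k\le d+1$. Then $t_k=\alpha(t_{k+1}-t_k)$ and $2t_k\le t_{k+1}$, so that
\begin{equation}\label{eq:telescope}
\alpha(1-t_k)+\sum_{i<k}t_i=\alpha(1-t_1)\quad\text{for all }k.
\end{equation}
Given $u$, sort its coordinates increasingly. Let $k$ be the first index with $u_k>t_k$, or $k=d+1$ if there is none. In $\Phi(u,t_k)$, the terms with $i\ge k$ vanish and those with $i<k$ are at most $t_i$. Hence $\Phi(u,t_k)\le\alpha(1-t_1)$.

Conversely, take $u_i=t_i$. For $t\le t_1$ we have $\Phi(u,t)\ge\alpha(1-t_1)$. For $t\in[t_k,t_{k+1}]$, the terms with $i<k$ equal $t_i$, and the $k$th term is at least $\alpha(t-t_k)$. The same bound then follows from \eqref{eq:telescope}. Thus $\kappa=\alpha(1-t_1)$, and $T=\{t_1,\dots,t_{d+1}\}$ has the required property.

Suppose next that $d\ge2$ and $\alpha\ge\lceil d/2\rceil$. For every $u$,
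\[
\Phi(u,1/2)+\Phi(u,1)\le\frac\alpha2+\sum_i\Big(\frac12-u_i\Big)+\sum_iu_i=\frac{\alpha+d}2.
\]
Conversely, let $j=\lfloor d/2\rfloor$. Give $j$ coordinates the value $1/2-(d-\alpha)/(4j)\ge1/4$, and the others the value $1/2$. Then $\Phi(u,1/2)=\Phi(u,1)=(\alpha+d)/4$. The function $\Phi(u,\cdot)$ is nonincreasing on $[0,1/2]$ because $j\le\alpha$, and it is concave on $[1/2,1]$. Thus $\kappa=(\alpha+d)/4$, and we may take $T=\{1/2,1\}$.

Finally, let all coordinates equal $a=\alpha/(d+\alpha)$, so that $\alpha(1-a)=da$. On each of $[0,a]$, $[a,2a]$ and $[2a,1]$, we have $\Phi(u,\cdot)\ge da$.
\end{proof}

\section{Proofs of the propositions and theorems}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:LP}]
The mean of the estimator is the orthogonal projection of $f$ onto the piecewise affine functions. By Taylor's formula, the bias is at most $Cr^2$ in $L^2(\mu)$. The basis has at most $(d+1)N(r)$ elements, and each empirical coefficient has variance at most $5/(4n)$. It remains to use $\|\cdot\|_1\le\|\cdot\|_2$.
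\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Let $\delta=\max_{f\in\A}R_n(\hat f_K,f)$. Since $K$ is integrable on $\D\times\D$, the functions
\[
b_0(x)=\int K(x,y)\,\mu(\mathrm dy)-1,\qquad b(x)=\int K(x,y)(y-x)\,\mu(\mathrm dy)
\]
are defined almost everywhere. Jensen's inequality gives $\|Kf-f\|_1\le\delta$ for $f\in\A$. The constant density yields $\|b_0\|_1\le\delta$. For $g(x)=x_i$ we have $Kf_g-f_g=f_gb_0+\lambda b_i$. Hence $\int|b|\rd\mu\le C\delta$.

Let $h$ be convex, with $h$ and its subgradients bounded by $C$ on the cube. Integrating the subgradient inequality at $x$ against $K(x,\cdot)\ge0$ gives
\[
Kh-h\ge-C(|b_0|+|b|).
\]
Because $K$ is bona fide, $\int(Kh-h)\rd\mu=0$. Therefore
\[
\|Kh-h\|_1=2\int(Kh-h)_-\rd\mu\le C\delta.
\]
This applies to every $f\in\C$. For $f\in\Sigma$, it applies to $f+|x|^2$ and to $|x|^2$. The bias is thus at most $C\delta$ on $\Sigma\cup\C$.

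For the stochastic term, fix $x$ and put $k=K(x,\cdot)-\int K(x,\cdot)\rd\mu$. Let $\xi_i$ be independent random signs, and let $a_m=\EE_f|\sum_{i\le m}\xi_ik(X_i)|$. Averaging over subsets of size $m$ shows that $a_m\ge(m/n)a_n$ for $m\le n$. Since $f\le5/4$, an $n$-sample from $\mu$ can be generated so that it contains a subsample from $f$ of binomial size $M$, with parameters $n$ and $4/5$. Conditional Jensen's inequality gives
\[
\EE_1\Big|\sum_{i\le n}\xi_ik(X_i)\Big|\ge\EE\,a_M\ge\frac45a_n,
\]
where $\EE_1$ refers to the constant density. Symmetrization and desymmetrization now yield
\[
\EE_f\Big|\sum_{i\le n}\{k(X_i)-\EE_fk(X_i)\}\Big|\le2a_n\le5\,\EE_1\Big|\sum_{i\le n}k(X_i)\Big|.
\]
Dividing by $n$ and integrating in $x$, we get $\EE_f\|\hat f_K-Kf\|_1\le5\,\EE_1\|\hat f_K-K1\|_1\le10\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\A\subseteq\Sigma$, Proposition~\ref{prop:affine} gives $\rho_n\le C\beta_n$. For the kernel $K_n$ we have $b_0=0$ and $\int|b|\rd\mu\le J_n^\star+2/n$. The integrated standard deviation of $\hat f_n$ is at most $\sqrt{5/4}\,J_n^\star$. Its risk on $\A$ is therefore at most $CJ_n^\star$. Another use of Proposition~\ref{prop:affine} gives
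\begin{equation}\label{eq:chain}
c\rho_n\le\beta_n\le\sup_{f\in\Sigma\cup\C}R_n(\hat f_n,f)\le CJ_n^\star.
\end{equation}

The central step is the inequality
\begin{equation}\label{eq:step}
Q_n(\psi)\le Q_{2n}(\psi)+\frac8\lambda\big\{\rho_{2n}+(2n)^{-1/2}\big\},\qquad\psi\in\Psi.
\end{equation}
Let $\eta>0$, and take a list $(\ell_j,t_j)_{j\le N}$ whose cost in \eqref{eq:Q}, at sample size $2n$, is at most $Q_{2n}(\psi)+\eta$. Keep the planes fixed and minimize this cost over $(t_j)\in[0,\infty]^N$. A minimizer exists by lower semicontinuity. None of its coordinates is zero, and at least one is finite. Discard the planes with $t_j=\infty$, and put
\[
p_j=\ell_j-t_j,\qquad s_j=\frac1{2nt_j},\qquad s=\sum_js_j.
\]
In the notation of Lemma~\ref{lem:faces}, the minimal cost is $\int(\psi-g_0)\rd\mu+s$.

We compare this minimizer with two competitors. Doubling a single $t_j$ replaces $g_0$ by $g_{e_j}$ and lowers the penalty by $s_j/2$. By minimality,
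\[
\int(g_0-g_{e_j})\rd\mu\ge s_j/2.
\]
Halving all the $t_j$ replaces $g_0$ by $g_{-\mathbf 1/2}$ and raises the penalty by $s$. Since $g_\omega(x)$ is convex in $\omega$, minimality also gives
\[
\int(g_0-g_{\mathbf 1})\rd\mu\le2\int(g_{-\mathbf 1/2}-g_0)\rd\mu\le2s.
\]
These are the conditions \eqref{eq:faces} at sample size $2n$, with $\tau=1/2$. Hence $s\le(8/\lambda)\{\rho_{2n}+(2n)^{-1/2}\}$. The cost of the same list at sample size $n$ exceeds its cost at sample size $2n$ by exactly $s$. Letting $\eta\to0$ proves \eqref{eq:step}.

On the cube, $\psi$ is a uniform limit of finite maxima of supporting planes. Hence $Q_m(\psi)\to0$ as $m\to\infty$. Iterating \eqref{eq:step}, we find
\[
\sup_{\psi\in\Psi}Q_n(\psi)\le C\Big(n^{-1/2}+\sum_{k\ge1}\rho_{2^kn}\Big).
\]
Together with item 1 of Lemma~\ref{lem:upper} and \eqref{eq:chain}, this proves \eqref{eq:main}.

To prove item 1, take $r=1$ and $\eps\le1$ in \eqref{eq:slopes}. Each factor is at least $\sqrt\eps$. By item 2 of Lemma~\ref{lem:upper} and \eqref{eq:chain}, we obtain $\rho_m\le Cm^{-2/(d+4)}$ for every $m$. In the series, the terms with $2^k>n^{d/4}$ thus sum to at most $Cn^{-1/2}$. There are at most $C\log(2n)$ other terms, and each is at most $\rho_n$ because minimax risks do not increase with the sample size.

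In item 2, all implications follow directly from \eqref{eq:main}, except the lower bound on $\rho_n$ when $\beta_n\asymp n^{-a}$. In that case $\rho_m=O(m^{-a})$. With a constant depending on $\mu$ and $a$, we have, for every integer $k_0\ge1$,
\[
n^{-a}\le C\big(n^{-1/2}+k_0\rho_n+2^{-ak_0}n^{-a}\big).
\]
Choosing $k_0$ large, and then $n$ large, gives the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
By \eqref{eq:chain}, it suffices to bound $J_n^\star$ from above and $\rho_n$ from below.

Since $\D$ is compact, we can fix $r\in(0,1)$ with $|\D_{2r}|\le2V$. For $\eps\le r^2$ and $w\in[0,1]$, considering separately the cases $\eps/w\le r$ and $\eps/w>r$ shows that
\[
\min(r,\eps/w)\,\max\{w,\min(1,\eps/w)\}\ge\eps.
\]
By Lemma~\ref{lem:slopes}, the product of the masses that $\nu_r$ and $\nu_1$ give to $\partial_{2\eps}\psi(x)$ is at least $c\eps^d/V$. Their average is therefore at least $c\eps^{d/2}/\sqrt V$. Lemma~\ref{lem:upper} with $\nu=(\nu_r+\nu_1)/2$ gives
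\[
J_n^\star\le2\eps+C\big(\sqrt V\,\eps^{-d/2}/n\big)^{1/2}.
\]
The upper bound follows by taking $\eps=(\sqrt V/n)^{2/(d+4)}$.

For the lower bound we use the following result of \citet{B91} and \citet{M97}. There is a convex function $q_0$ whose gradient sends $\mu$ to the uniform distribution on the unit ball $B$, and whose Alexandrov Hessian has determinant $|B|/V$ almost everywhere on $\D$. Since the target is the unit ball, we may take $q_0\in\Psi$.

The Hessians of the mollifications of $q_0$ converge almost everywhere to its Alexandrov Hessian. By the Lebesgue density theorem and Egorov's theorem, there are thus a smooth $q\in\Psi$ and a compact set $F\subseteq\D$, with $\mu(F)\ge1/2$, such that
\[
\det\nabla^2q\asymp1/V\ \text{ on }F,
\qquad
\sup_{x\in F}\,r^{-d}\,|(x+rB)\setminus\D|\to0\ \text{ as }r\to0.
\]
In particular, $\nabla^2q$ is uniformly positive definite on $F$. For $x\in F$, define
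\[
E_x(a)=\{y:(y-x)^\top\nabla^2q(x)(y-x)\le a^2\eps\}.
\]
For small $\eps$, both $\mu\{E_x(1)\}$ and $\mu\{E_x(5)\}$ are of order $\eps^{d/2}/\sqrt V$, uniformly on $F$.

Choose a maximal family $x_1,\dots,x_N\in F$ for which the sets $E_{x_j}(2)$ are disjoint. By uniform continuity of the Hessian, the sets $E_{x_j}(5)$ cover $F$ when $\eps$ is small. It follows that $N\asymp\sqrt V\,\eps^{-d/2}$ and $\mu\{E_{x_j}(1)\}\ge c/N$.

Let $p_j$ be the tangent plane to $q$ at $x_j$. Taylor's formula gives $q-p_j\le3\eps/4$ on $E_{x_j}(1)$, and $q-p_j\ge7\eps/4$ on the boundary of $E_{x_j}(2)$. By convexity, the second inequality also holds outside $E_{x_j}(2)$. Thus $p_j$ exceeds every other plane by at least $\eps$ on $E_{x_j}(1)$.

Take $\eps=A(\sqrt V/n)^{2/(d+4)}$, with $A=A(d)$ so large that $\sqrt{N/n}\le\eps$. Then \eqref{eq:equal} gives
\[
\rho_n\ge c\,(\sqrt V/n)^{2/(d+4)}-n^{-1/2},
\]
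and the last term is negligible for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thin}]
In this proof, constants may depend on $d$, $\alpha$ and $\Lambda$. The formulas \eqref{eq:closed} and item 3 are contained in Lemma~\ref{lem:kappa}.

\emph{Upper bound.} Let $\mu\in\mathcal M_n(\alpha,\Lambda)$ and $\eps\in[n^{-1/2},1/3]$. Then $|\D_{2r}|\le Cr^{d-\alpha}$ for all $r\in[\eps,1]$. Fix $\psi\in\Psi$ and $x\in\D$. In Lemma~\ref{lem:slopes}, write $w_i=\eps^{v_i}$ with $v_i\in[0,\infty]$, and put $u_i=\min(v_i,1/2)$. For $r=\eps^{1-t}$ with $t\in[0,1]$, we have
\[
\max\{rw_i,\min(r,\eps/w_i)\}=r\,\eps^{\min\{v_i,(t-v_i)_+\}}\ge r\,\eps^{\min\{u_i,(t-u_i)_+\}}.
\]
Consequently,
\[
\nu_{\eps^{1-t}}\{\partial_{2\eps}\psi(x)\}\ge c\,\eps^{\Phi(u,t)}.
\]
Let $m=\lceil\log(1/\eps)\rceil$ and $T=\{0,1/m,\dots,1\}$. The function $\Phi(u,\cdot)$ is $d$-Lipschitz, so $\min_{t\in T}\Phi(u,t)\le\kappa+d/m$. The average $\nu$ of the measures $\nu_{\eps^{1-t}}$, $t\in T$, does not depend on $x$, and it satisfies
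\[
\nu\{\partial_{2\eps}\psi(x)\}\ge c\,\eps^\kappa/\operatorname{card}(T).
\]
Apply Lemma~\ref{lem:upper} with $\eps=(\log n/n)^{1/(2+\kappa)}$, and then \eqref{eq:chain}. This proves the upper bound in item 1. In the cases \eqref{eq:closed}, use instead the set $T$ of Lemma~\ref{lem:kappa} and $\eps=n^{-1/(2+\kappa)}$.

\emph{Lower bound.} Let $u$ attain the maximum in \eqref{eq:kappa}. For $\eps=2^{-m}$, put $a_i=\eps\,2^{\lfloor mu_i\rfloor}\in[\eps,\sqrt\eps]$, and consider the grid
\[
\Gamma=\prod_{i=1}^d\{ja_i:\ j=0,1,\dots,a_i/\eps-1\}\ \subseteq\ \prod_{i=1}^d[0,a_i^2/\eps)\ \subseteq\ [0,1)^d.
\]
Every dyadic cube of side $r=\eps^{1-t}\in[\eps,1]$ that meets $\Gamma$ contains exactly
\[
M(r)=\prod_{i=1}^d\min\{a_i/\eps,\ \max(1,r/a_i)\}\asymp r^{\alpha}\,\eps^{-\Phi(u,t)}
\]
of its points. Let $N$ be the minimum of $\lfloor r^{-\alpha}\rfloor M(r)$ over dyadic $r\in[\eps,1]$. Then $N\asymp\eps^{-\kappa}$ and $N\le M(1)=\operatorname{card}(\Gamma)$.

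Order $\Gamma$ so that the points of each dyadic cube are consecutive, and let $\Gamma_0$ consist of the first $N$ points. For $r\ge\eps$, this set meets $\lceil N/M(r)\rceil\le r^{-\alpha}$ dyadic cubes of side $r$. For $r<\eps$, it meets $N\le\eps^{-\alpha}\le r^{-\alpha}$ of them.

For $\gamma\in\Gamma_0$, let $p_\gamma$ be the tangent plane at $\gamma$ to
\[
q(y)=\frac{\eps}{2\sqrt d}\sum_{i=1}^d\frac{y_i^2}{a_i^2}.
\]
Its slope has norm at most one, because $0\le\gamma_i\le a_i^2/\eps$. Moreover, $p_\gamma(y)=q(y)-q(y-\gamma)$. On the box $B_\gamma=\gamma+\prod_i[0,a_i/3]$, we therefore have
\[
p_\gamma-p_{\gamma'}\ge\frac{\eps}{2\sqrt d}\Big(\frac49-\frac19\Big)=\frac{\eps}{6\sqrt d}
\qquad\text{for every }\gamma'\in\Gamma_0\setminus\{\gamma\}.
\]
Choose a dyadic $\eps\asymp n^{-1/(2+\kappa)}$ large enough that $\sqrt{N/n}\le\eps/(6\sqrt d)$. Since $\kappa>0$, inequality \eqref{eq:equal} shows that, for fixed $\tau>0$ and large $n$,
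\begin{equation}\label{eq:boxes}
\mu(B_\gamma)\ge\tau/N\ \text{ for all }\gamma\in\Gamma_0
\quad\Longrightarrow\quad
\rho_n(\mu)\ge c\,\tau\,n^{-1/(2+\kappa)}.
\end{equation}
Finally, let $\mu$ be uniform on $\Gamma_0+[0,1/n]^d$. For large $n$, this measure belongs to $\mathcal M_n(\alpha,1)$ and satisfies the condition in \eqref{eq:boxes} with $\tau=1$. The lower bound on $\beta_n$ follows from \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
A network of length at most $L$ can be traced by a path of length at most $2L$, so $N(r)\le C(1+L)/r$. The upper bound in item 1 is thus the case $\alpha=1$ of Theorem~\ref{thm:thin}, for which $\kappa=1-2^{-d}$.

For the lower bound, use the preceding construction with $u_i=2^{i-d-1}$. For $1\le i\le d$, let the $i$th generation consist of the segments
\[
\{(0,\dots,0,y,\gamma_{i+1},\dots,\gamma_d):\ 0\le y\le a_i^2/\eps\},\qquad\gamma\in\Gamma.
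\]
Generation $d$ is a single segment, and each segment of generation $i<d$ starts on generation $i+1$. The union is therefore a network. Since $\sum_{j\ge i}u_j=1-u_i$, generation $i$ has total length
\[
a_i\prod_{j\ge i}\frac{a_j}{\eps}\asymp\eps^{\,1-u_i-\sum_{j\ge i}u_j}=1.
\]
Each box $B_\gamma$ contains a piece of the first generation of length $a_1/3\asymp\eps^\kappa\asymp1/N$. Hence \eqref{eq:boxes} applies with $\tau$ depending only on $d$.

In item 2, constants may depend on $\mu$ and $\alpha$. The hypothesis gives $N(r)\le Cr^{-\alpha}$, and $\kappa(\alpha,1)=\alpha/(1+\alpha)$. Theorem~\ref{thm:thin} yields the upper bound.

For the lower bound, let $x_1<\dots<x_N$ be a maximal $4r$-separated subset of $\D$, so that $N\asymp r^{-\alpha}$. Choose lines $p_j$ of slope $j/N$ such that $p_j$ and $p_{j+1}$ cross at $(x_j+x_{j+1})/2$. The interval $[x_j-r,x_j+r]$ has measure at least $c/N$. On it, $p_j$ exceeds every other line by at least $r/N$. Take $r=An^{-1/(2+3\alpha)}$, with $A$ so large that $\sqrt{N/n}\le r/N$. For large $n$, \eqref{eq:equal} gives $\rho_n\ge c\,n^{-(1+\alpha)/(2+3\alpha)}$, and \eqref{eq:chain} completes the proof.
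\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Baddeley et~al.(2022)]{B22}
Baddeley, A., Davies, T.~M., Rakshit, S., Nair, G. and McSwiggan, G. (2022). Diffusion smoothing for spatial point patterns. \emph{Statist. Sci.} \textbf{37} 123--142.

\bibitem[Bal\'azs et~al.(2015)]{BGS15}
Bal\'azs, G., Gy\"orgy, A. and Szepesv\'ari, C. (2015). Near-optimal max-affine estimators for convex regression. In \emph{Proceedings of AISTATS 2015}.

\bibitem[B\'ar\'any and Larman(1988)]{BL88}
B\'ar\'any, I. and Larman, D.~G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} \textbf{35} 274--291.

\bibitem[Barry and McIntyre(2011)]{BM11}
Barry, R.~P. and McIntyre, J. (2011). Estimating animal densities and home range in regions with irregular boundaries and holes: a lattice-based alternative to the kernel density estimator. \emph{Ecol. Model.} \textbf{222} 1666--1672.

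\bibitem[Berdysheva and Jetter(2010)]{BJ10}
Berdysheva, E.~E. and Jetter, K. (2010). Multivariate Bernstein--Durrmeyer operators with arbitrary weight functions. \emph{J. Approx. Theory} \textbf{162} 576--598.

\bibitem[Berens and DeVore(1978)]{BD78}
Berens, H. and DeVore, R. (1978). Quantitative Korovkin theorems for positive linear operators on $L_p$-spaces. \emph{Trans. Amer. Math. Soc.} \textbf{245} 349--361.

\bibitem[Bertin et~al.(2023)]{BGKO23}
Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. \emph{J. Multivariate Anal.} \textbf{195} 105158.

\bibitem[Bertin and Klutchnikoff(2011)]{BK11}
Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. \emph{J. Statist. Plann. Inference} \textbf{141} 2287--2297.

\bibitem[Bertin and Klutchnikoff(2026)]{BK26}
Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

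\bibitem[Bertin, Klutchnikoff and Ouimet(2025)]{BKO25}
Bertin, K., Klutchnikoff, N. and Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. \emph{Bernoulli} \textbf{31}. arXiv:2308.01156.

\bibitem[Biscio and Lavancier(2025)]{BL25}
Biscio, C. and Lavancier, F. (2025). Nonparametric intensity estimation of spatial point processes by random forests. arXiv:2511.09307.

\bibitem[Botev et~al.(2010)]{BGK10}
Botev, Z.~I., Grotowski, J.~F. and Kroese, D.~P. (2010). Kernel density estimation via diffusion. \emph{Ann. Statist.} \textbf{38} 2916--2957.

\bibitem[Brenier(1991)]{B91}
Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} \textbf{44} 375--417.

\bibitem[Bronshtein(1976)]{B76}
Bronshtein, E.~M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} \textbf{17} 393--398.

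\bibitem[Dudley(1974)]{D74}
Dudley, R.~M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} \textbf{10} 227--236.

\bibitem[Gao and Wellner(2017)]{GW17}
Gao, F. and Wellner, J.~A. (2017). Entropy of convex functions on $\R^d$. \emph{Constr. Approx.} \textbf{46} 565--592.

\bibitem[Gruber(1993)]{G93}
Gruber, P.~M. (1993). Asymptotic estimates for best and stepwise approximation of convex bodies I. \emph{Forum Math.} \textbf{5} 281--297.

\bibitem[Jones(1993)]{J93}
Jones, M.~C. (1993). Simple boundary correction for kernel density estimation. \emph{Stat. Comput.} \textbf{3} 135--146.

\bibitem[Korovkin(1960)]{K60}
Korovkin, P.~P. (1960). \emph{Linear Operators and Approximation Theory}. Hindustan Publishing, Delhi.

\bibitem[McCann(1997)]{M97}
McCann, R.~J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} \textbf{128} 153--179.

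\bibitem[McSwiggan et~al.(2017)]{MBN17}
McSwiggan, G., Baddeley, A. and Nair, G. (2017). Kernel density estimation on a linear network. \emph{Scand. J. Stat.} \textbf{44} 324--345.

\bibitem[Mourtada et~al.(2020)]{MGS20}
Mourtada, J., Ga\"iffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. \emph{Ann. Statist.} \textbf{48} 2253--2276.

\bibitem[Schuster(1985)]{S85}
Schuster, E.~F. (1985). Incorporating support constraints into nonparametric estimators of densities. \emph{Comm. Statist. Theory Methods} \textbf{14} 1123--1136.

\bibitem[Strassen(1965)]{S65}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} \textbf{36} 423--439.

\bibitem[Tsybakov(2009)]{T09}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[Vitale(1975)]{V75}
Vitale, R.~A. (1975). A Bernstein polynomial approach to density function estimation. In \emph{Statistical Inference and Related Topics} \textbf{2} 87--99. Academic Press, New York.

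\end{thebibliography}

\end{document}
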